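# Tame Nonsmooth Composite Nonconvex-Concave Minimax Optimization at Nearly the Convex-Concave Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonconvex-concave minimax problems with a nonsmooth composite primal function, a Lipschitz dual gradient and a compact dual set. Smoothed proximal linear descent ascent (smoothed PLDA) finds an $\epsilon$-stationary point of such a problem in $\mathcal O(\epsilon^{-4})$ iterations, and in $\mathcal O(\epsilon^{-2})$ iterations under a uniform dual Kurdyka-Łojasiewicz condition with exponent at most $1/2$. We replace that condition by *tameness*, that is, definability in an o-minimal structure. For every $\delta>0$, we give a randomized first-order method that finds a point which is both $\epsilon$-game stationary and $\epsilon$-optimization stationary in an expected $\mathcal O(\epsilon^{-1-\delta})$ proximal linear steps. Up to $\delta$, this is the exponent for convex-concave problems. The bound is uniform over each definable family, with a constant that depends on $\delta$ and on the family, including its dimension. The same argument gives a nearly accelerated $\mathcal O(\epsilon^{-1/2-\delta})$ expected bound for finding stationary points of smooth tame nonconvex functions with a bounded initial sublevel set. The main tool is a quantitative Sard theorem for the points at which momentum stalls.

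## 1. Introduction

Distributionally robust learning, adversarial training and learning with non-decomposable losses lead to problems of the form

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y).\tag{1.1}$$

Here $\mathcal X\subseteq\mathbb R^n$ is closed and convex, $\mathcal Y\subseteq\mathbb R^d$ is compact and convex, and $F$ is concave in $y$. In $x$, we allow $F$ to be a nonsmooth convex function composed with a smooth map.

Building on smoothed gradient descent ascent [3], the work [1] introduced smoothed PLDA for this class; see also [2]. Its complexity is $\mathcal O(\epsilon^{-4})$. This improves to $\mathcal O(\epsilon^{-2\max\{2\theta,1\}})$ if $F(x,\cdot)$ satisfies a Kurdyka-Łojasiewicz (KŁ) inequality with exponent $\theta<1$, uniformly in $x$. The uniformity is restrictive: it fails for $F(x,y)=xy$ on $[-1,1]^2$.

For smooth problems without further structure, the deterministic worst case is now known. It is $\Theta(\epsilon^{-5/2})$ for game stationarity (GS) and $\Theta(\epsilon^{-3})$ for optimization stationarity (OS) [4]; see also [5, 6, 7]. The hard instances grow in size as $\epsilon\to0$. A learning model, however, is given by a formula of fixed size. If that formula uses polynomials, maxima, norms, exponentials and logarithms, it is definable in an o-minimal structure [8, 9].

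Definability is the usual source of KŁ inequalities [10]. It gives finite length of bounded gradient trajectories, and hence an $\mathcal O(\epsilon^{-1})$ bound for gradient descent with bounded iterates [11, 12]. For (1.1), one could apply this to the Moreau envelope of the value function. Each gradient of the envelope costs about $\epsilon^{-1}$ accelerated steps, so this route again leads to about $\epsilon^{-2}$, and it needs bounded iterates. Smooth convex-concave problems take only $\Theta(\epsilon^{-1})$ steps [13]. **Can a first-order method solve tame nonconvex-concave problems at essentially the convex-concave rate?**

We prove that it can. Let $L$ be the smoothness constant, $D$ a bound on the diameter of $\mathcal Y$, and $\Delta$ a bound on the initial gap in the value function. Our method, *coasting PLDA*, takes in expectation at most

$$C\Big(1+\frac{\sqrt{L\Delta}+LD}{\epsilon}\Big)^{1+\delta}$$

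steps, where $C$ depends only on $\delta$ and on the definable family containing the problem. No KŁ exponent appears, and $\mathcal X$ may be unbounded.

The proof has three parts.

1. We run frictionless momentum on a Moreau envelope. It either achieves a prescribed decrease or produces a long chain of points whose gradients have small partial sums.
2. We compress such a chain into a tree of bounded size. This gives a definable certificate, independent of the length of the chain. After a random linear tilt, the function values at which certificates exist fill only a few short intervals.
3. When momentum stalls, we pass to a finer scale. The previous step bounds the expected number of such passages by a constant. Fine scales need expensive gradients but only short runs, so every scale costs about $\epsilon^{-1}$.

Several ingredients have precedents. Algorithm 1 follows the pattern of making progress or returning a certificate [14], and uses a Hamiltonian as in [15]. Its line search is a deterministic version of exponential step scaling [16, 17], implemented by bisection in the spirit of [18]. Our certificates iterate Goldstein's construction [19], and their chain rule is an approximate form of conservativity [20]. Bounding near-critical values through tame curves goes back to [21, 11], and generic tilts are studied in [22]. Algorithm 2 randomizes the recursive regularization of [23]. To our knowledge, the Sard theorem for stalled points and the resulting rates are new.

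Table 1: Complexities for (1.1) with a concave dual function. The last row is in expectation, with a constant depending on the definable family and on $\delta$.

| | **Primal Func.** | **Iter. Compl.** | **Add. Asm.** |
|---|---|---|---|
| Smoothed PLDA [1] | composite | GS: $\mathcal O(\epsilon^{-4})$ | none |
| Smoothed PLDA [1] | composite | GS: $\mathcal O(\epsilon^{-2\max\{2\theta,1\}})$ | uniform dual KŁ |
| Tracked-FOAM [4], MC-EGM [5] | smooth | GS: $\mathcal O(\epsilon^{-5/2})$, OS: $\mathcal O(\epsilon^{-3})$ | none |
| This paper | composite | GS and OS: $\mathcal O(\epsilon^{-1-\delta})$ | definable |

## 2. Preliminaries

The first assumption is the setting of [1], together with a finite initial gap.

**Assumption 2.1 (Problem setup)**

(a) **(Primal function)** For every $y\in\mathcal Y$, $F(\cdot,y)=h_y\circ c_y$. The function $h_y$ is convex and $L_h$-Lipschitz, and $c_y$ is $C^1$ with $L_c$-Lipschitz Jacobian on $\mathcal X$.

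(b) **(Dual function)** $F(x,\cdot)$ is concave and $C^1$, and $\nabla_yF$ is $L$-Lipschitz on $\mathcal X\times\mathcal Y$. We take $L>0$ and $L\ge L_hL_c$.

(c) **(Initial data)** Write $f:=\max_{y\in\mathcal Y}F(\cdot,y)$. We know $x^0\in\mathcal X$ and $D,\Delta>0$ with $\operatorname{diam}\mathcal Y\le D$ and $f(x^0)-\inf_{\mathcal X}f\le\Delta$.

Fix an o-minimal structure on the real field [8]. A family of sets or functions is *definable* if it is definable jointly with its finite-dimensional parameter.

**Assumption 2.2 (Tameness)** The triple $(F,\mathcal X,\mathcal Y)$ belongs to a definable family $\mathfrak F$.

A single definable problem is such a family. So is a fixed model whose data, of fixed size, are treated as parameters.

Set $r:=18L$. Choose $y^0\in\mathcal Y$ with $f(x^0)-F(x^0,y^0)\le LD^2/2$. One projected ascent step of size $1/L$, from any point of $\mathcal Y$, produces such a $y^0$. For $\tau\ge0$, define

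$$F_r(x,y,z):=F(x,y)+\tfrac r2\|x-z\|^2,\qquad x_r(y,z):=\operatorname*{argmin}_{x\in\mathcal X}F_r(x,y,z),$$

$$p_\tau(z):=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\Big\{F_r(x,y,z)-\tfrac\tau2\|y-y^0\|^2\Big\}.$$

Then $p:=p_0$ is the Moreau envelope of $f+\iota_{\mathcal X}$, where $\iota$ denotes an indicator function.

**Definition 2.3 (Stationarity measures)** A point $x\in\mathcal X$ is $\epsilon$-OS if $\|\nabla p(x)\|\le\epsilon$. A pair $(x,y)\in\mathcal X\times\mathcal Y$ is $\epsilon$-GS if

$$r\|x-x_r(y,x)\|\le\epsilon\quad\text{and}\quad\operatorname{dist}\big(0,-\nabla_yF(x,y)+\partial\iota_{\mathcal Y}(y)\big)\le\epsilon.$$

As in [1], we assume that the proximal linear map

$$\operatorname{PL}(x,y,z):=\operatorname*{argmin}_{\xi\in\mathcal X}\Big\{h_y\big(c_y(x)+\nabla c_y(x)^\top(\xi-x)\big)+\tfrac L2\|\xi-x\|^2+\tfrac r2\|\xi-z\|^2\Big\}$$

is computed exactly. A *step* consists of at most one evaluation each of $\operatorname{PL}$, $\nabla_yF$, $F$ and $\operatorname{proj}_{\mathcal Y}$.

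Multiplying $F,L,\Delta,\epsilon$ by a common factor preserves both notions of stationarity and the quantity

$$N:=1+\frac{\sqrt{L\Delta}+LD}{\epsilon}.$$

We therefore normalize (1.1) so that **$L=1/36$ and $r=1/2$**.

## 3. Convergence Analysis of Coasting PLDA

We first evaluate $p_\tau$ by adding Nesterov's acceleration to the dual update of PLDA; compare [24]. Fix $z$ and $\tau\in(0,L]$, and let $\gamma:=\sqrt{\tau/(4L)}$. Starting from $(x,y,u)=(x^0,y^0,y^0)$, iterate

$$\begin{aligned}\bar y&=(1-\gamma)y+\gamma u,&x^+&=\operatorname{PL}(x,\bar y,z),\\ u^+&=\operatorname{proj}_{\mathcal Y}\Big(\frac{2\gamma Lu+\tau y^0+\nabla_yF(x^+,\bar y)}{2\gamma L+\tau}\Big),&y^+&=(1-\gamma)y+\gamma u^+.\end{aligned}\tag{3.1}$$

**Proposition 3.1 (Envelope oracle)** *Suppose Assumption 2.1 holds. Let $\nu>0$ and $\rho:=\|z-x^0\|+D+\sqrt\Delta$. After $\lceil\gamma^{-1}\log(1+\rho^2/\nu)\rceil$ iterations of (3.1),*

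$$\|r(z-x)-\nabla p_\tau(z)\|\le2\sqrt\nu .$$

*One more step gives $p_\tau(z)$ with error at most $\nu$.*

Next, let $P:\mathbb R^n\to\mathbb R$ have a 1-Lipschitz gradient. Given $E>0$ and an integer $T\ge2$, suppose that we can evaluate approximations satisfying

$$|\tilde P-P|\le E/T^2,\qquad\|\tilde\nabla P-\nabla P\|\le\sqrt E/T.\tag{3.2}$$

Put $\Lambda:=\lceil\log_2(20T)\rceil$ and $I:=T\Lambda$.

> **Algorithm 1: Coast$(P,z_0,E,T)$**
>
> Whenever an evaluated point $w$ satisfies $\tilde P(w)\le\tilde P(z_0)-3E$, stop and **return** $w$.
>
> Set $v_0:=0$. For $t=0,\dots,T-1$:
>
> 1. Define $\chi_i:=(1+\frac1T)^{-i}\big(\tilde P(z_t+\frac iTv_t)-\tilde P(z_t)-\frac ET\big)$, and evaluate $\chi_0$ and $\chi_I$.
> 2. Bisect the integer interval $[0,I]$, always keeping a half $[i,i']$ with $\chi_i\le\chi_{i'}$, until $i'=i+1$.
> 3. Set $w_t:=z_t+\frac iTv_t$ and $g_t:=\tilde\nabla P(w_t)$.
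> 4. Set $z_{t+1}:=w_t-g_t$ and $v_{t+1}:=v_t-g_t/2$. Evaluate $\tilde P(z_{t+1})$.
>
> If no point has been returned, report **failure**.

**Definition 3.2 (Stalled point)** A point $z$ is *$(U,T)$-stalled* for $P$ if there are points $w_0=z,w_1,\dots,w_{T-1}$ such that, for all admissible indices,

$$\|w_{t+1}-w_t\|\le\sqrt U,\qquad|P(w_t)-P(z)|\le U,\qquad\Big\|\sum_{t=t_1}^{t_2}\nabla P(w_t)\Big\|\le\sqrt U.$$

**Proposition 3.3 (Sufficient decrease or stall)** *For $P$ as above, Algorithm 1 is well defined. It makes $\mathcal O(T\log T)$ evaluations, all within distance $\mathcal O(T\sqrt E\log T)$ of $z_0$. A returned point satisfies $P(w)\le P(z_0)-2E$. In case of failure, $z_0$ is $(100\Lambda^2E,T)$-stalled and $\|\nabla P(z_0)\|\le19\sqrt E$.*

Without convexity, a stalled point can be far from optimal. The following result takes the place of convexity. Its constant is independent of $T$, although the definition of a stalled point involves $T$ points.

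**Proposition 3.4 (Sard theorem for stalled points)** *Fix a definable family of $C^1$ functions on $\mathbb R^n$ and an integer $m\ge1$. There is a constant $C$ with the following property. Let $P$ belong to the family, let $B$ be a ball of radius $R$, let $U,\eta>0$, and let $T\ge2$ be an integer. Write $P_a:=P+\langle a,\cdot\rangle$. Then the set*

$$\{P_a(z):z\in B\text{ is }(U,T)\text{-stalled for }P_a\}$$

*is contained in a union $V_a$ of at most $C$ intervals. If $a$ is uniform in the ball $\mathbb B(0,\eta)$, the length of $V_a$ satisfies*

$$\mathbb E|V_a|\le CU\Big(T^{1/m}+\frac R{\eta T^2}\Big).$$

Thus, for $T\approx\sqrt{R/\eta}$, the stalled values occupy little more than the decrease made by one successful run. We use this at several scales. Fix an integer $J\ge1$, and for $0\le j\le J$ set

$$\eta:=\frac\epsilon{15J},\quad q:=1+\big\lceil(\sqrt\Delta/\eta)^{1/J}\big\rceil,\quad T_j:=q^{J-j},\quad R_j:=\eta T_j^2,\quad E_j:=\eta^2T_j^2.$$

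> **Algorithm 2: Coasting PLDA.** Call Descend$(0,0,x^0)$.
>
> **Descend$(j,Q,\bar z)$ for $j<J$:**
>
> 1. Draw $\hat z$ uniformly from $\mathbb B(\bar z,R_j)$. Set
> $$Q':=Q+\frac{\|\cdot-\hat z\|^2}{2T_j^2},\quad E:=\frac{E_j}{q^3},\quad\tau:=\min\Big\{L,\frac E{D^2}\Big\},\quad z:=\bar z.$$
> 2. For at most $2q^3$ rounds, and while $\|z-\hat z\|\le2R_j$, run Coast$(p_\tau+Q',z,E,T_j)$, using Proposition 3.1 with $\nu=E/(4T_j^2)$. Replace $z$ by the returned point or, on failure, by Descend$(j+1,Q',z)$.
> 3. Return $z$.
>
> **Descend$(J,Q,\bar z)$:**
>
> 1. Run (3.1) at $\bar z$ with $\tau=\min\{L,\eta^2/D^2\}$ and $\nu=\eta^2/64$, obtaining $(x,y)$. Set $g:=r(\bar z-x)+\nabla Q(\bar z)$.
> 2. If $\|g\|>4\eta$, return $\bar z-g$. Otherwise **halt all calls** and output $x$ and $\hat y:=\operatorname{proj}_{\mathcal Y}(y+\nabla_yF(x,y)/L)$.

**Theorem 3.5** *Under Assumption 2.1, Algorithm 2 always halts, its output $x$ is $\epsilon$-OS, and $(x,\hat y)$ is $\epsilon$-GS. If Assumption 2.2 also holds, the expected number of steps is at most*

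$$C(\mathfrak F,J)\Big(1+\frac{\sqrt{L\Delta}+LD}\epsilon\Big)^{1+5/J}.$$

*The constant does not depend on the member of $\mathfrak F$, the initial point, or $L,D,\Delta,\epsilon$.*

Taking $J=\lceil5/\delta\rceil$ gives the announced rate. For minimization with a bounded initial sublevel set, a single value of $T$ suffices.

**Theorem 3.6** *Let $\varphi:\mathbb R^n\to\mathbb R$ belong to a definable family and have an $L_\varphi$-Lipschitz gradient. Suppose $\{\varphi\le\varphi(x^0)\}\subseteq\mathbb B(x^0,R)$ and $0<\epsilon\le L_\varphi R$. The randomized method in Appendix E.3, given $L_\varphi,R,\epsilon$, finds $z$ with $\|\nabla\varphi(z)\|\le\epsilon$. For every $\delta>0$, its expected number of value and gradient evaluations is at most*

$$C\,(L_\varphi R/\epsilon)^{1/2+\delta},$$

*where $C$ depends only on the family and on $\delta$.*

**Remark 3.7** (i) Tameness alone does not give smoothed PLDA the rate of Theorem 3.5. Consider the semialgebraic family $F(x,y)=\max\{-2\epsilon x,-1\}$, with $L$ fixed. Starting from zero, $\max\{x^k,z^k\}$ in that algorithm grows by $\mathcal O(\epsilon)$ per iteration. It must reach order $\epsilon^{-1}$, which takes $\Omega(\epsilon^{-2})$ iterations.

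(ii) The exponents $1$ and $1/2$ are optimal for the corresponding convex problems in unrestricted dimension [13, 25]. We do not claim an oracle lower bound within a fixed definable family.

(iii) Our constants come from cell decompositions and may grow very quickly with the dimension and with $1/\delta$. Some dependence on the family is to be expected from the lower bounds in [4, 6]. The algorithms use no knowledge of the family.

## 4. Conclusion and Future Directions

On every definable family of composite nonconvex-concave problems, both standard notions of stationarity can be reached in an expected $\mathcal O(\epsilon^{-1-\delta})$ steps. This is below the $\mathcal O(\epsilon^{-2})$ target of [1] and requires no dual KŁ condition. It remains open whether the loss $\epsilon^{-\delta}$ and the randomization can be removed, whether a single-loop method attains the same rate, and which model classes have constants polynomial in the dimension.

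## Appendix A. Organization of the Appendix

Appendices B, C and D prove Propositions 3.1, 3.3 and 3.4, respectively. Appendix E proves the two theorems.

### A.1. Notations

We write $A\lesssim A'$ if $A\le CA'$, where $C$ depends only on the definable families involved and on the fixed integers $m$ and $J$. Balls $\mathbb B(z,R)$ are closed, and $|V|$ is the Lebesgue measure of $V\subseteq\mathbb R$.

### A.2. Useful Technical Lemmas

We use the following standard facts [8, Chapters 1, 3, 6 and 7].

**Fact A.1**

(a) Sets described by first-order formulas in definable data are definable. Every definable family of nonempty sets has a definable selection.

(b) A definable family of sets can be partitioned into finitely many definable families whose fibers are connected or empty.

(c) Let $u:A\to\mathbb R^k$, with $A\subseteq\mathbb R$, range over a definable family. After removing finitely many points, $A$ splits into a uniformly bounded number of intervals on which each coordinate of $u$ is $C^1$ and monotone. Consequently,

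$$\int_A\|u'\|\lesssim\operatorname{diam}u(A).$$

Under Assumption 2.1, $F(\cdot,y)$ is $L$-weakly convex on $\mathcal X$, and

$$\big|F(\xi,y)-h_y\big(c_y(x)+\nabla c_y(x)^\top(\xi-x)\big)\big|\le\tfrac L2\|\xi-x\|^2\tag{A.1}$$

for $x,\xi\in\mathcal X$ [26, Lemmas 3.2 and 4.2]. Hence $F_r(\cdot,y,z)$ is $17L$-strongly convex. By the minimax theorem, the problem defining $p_\tau(z)$ has a saddle point. Denote its unique primal component by $x^*_\tau(z)$.

**Lemma A.2** *We have*

$$\|x_r(y,z)-x_r(y',z')\|\le\tfrac1{17}\big(18\|z-z'\|+\|y-y'\|\big).\tag{A.2}$$

*The gradient $\nabla p_\tau(z)=r(z-x_\tau^*(z))$ is $r$-Lipschitz, and*

$$0\le p-p_\tau\le\tfrac12\tau D^2,\qquad\|\nabla p-\nabla p_\tau\|\le\tfrac34\sqrt\tau D.\tag{A.3}$$

**Proof** Integrating $\nabla_yF$ shows that $F(\cdot,y)-F(\cdot,y')$ is $L\|y-y'\|$-Lipschitz. The two objectives in (A.2) therefore differ by a function with Lipschitz constant $L\|y-y'\|+r\|z-z'\|$. Adding their strong convexity inequalities gives (A.2).

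The function $p_\tau$ is the Moreau envelope of the $L$-weakly convex function

$$f_\tau:=\max_{y\in\mathcal Y}\big\{F(\cdot,y)-\tfrac\tau2\|y-y^0\|^2\big\}+\iota_{\mathcal X},$$

which gives the gradient formula. For $s:=x_\tau^*(z)-x_\tau^*(z')$, strong convexity yields $17\|s\|^2\le18\langle s,z-z'\rangle$. Thus $\|z-z'-s\|\le\|z-z'\|$, which proves the Lipschitz bound.

Finally, $0\le f_0-f_\tau\le\tau D^2/2$ on $\mathcal X$. This gives the first part of (A.3). It also gives $17L\|x_0^*(z)-x_\tau^*(z)\|^2\le\tau D^2/2$, and hence the second part. ■

## Appendix B. Proof of Proposition 3.1: Envelope Oracle

Fix $z$, and write

$$S(x,y):=F_r(x,y,z)-\tfrac\tau2\|y-y^0\|^2,\qquad x(y):=x_r(y,z),\qquad d(y):=S(x(y),y).$$

Let $(x^*,y^*)$ be the saddle point of $S$. Since $p_\tau(z)\ge S(x^*,y)$,

$$p_\tau(z)-d(y)\ge\tfrac{17L}2\|x(y)-x^*\|^2.\tag{B.1}$$

We show that the potential

$$\mathcal E:=p_\tau(z)-d(y)+L\gamma^2(1+2\gamma)\|u-y^*\|^2+6L\|x-x(y)\|^2$$

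satisfies $\mathcal E^+\le(1-\gamma)\mathcal E$.

**Contraction.** The objective defining $\operatorname{PL}$ is $19L$-strongly convex. By (A.1), for every $\xi\in\mathcal X$,

$$S(\xi,\bar y)\ge S(x^+,\bar y)+\tfrac{19L}2\|\xi-x^+\|^2-L\|\xi-x\|^2.\tag{B.2}$$

Define the concave function

$$\ell(y'):=F_r(x^+,\bar y,z)+\langle\nabla_yF(x^+,\bar y),y'-\bar y\rangle-\tfrac\tau2\|y'-y^0\|^2.$$

Take $\xi:=x(y^+)$ and $s:=y^+-\bar y=\gamma(u^+-u)$. Assumption 2.1(b) and Young's inequality give

$$F(\xi,y^+)\ge F(\xi,\bar y)+\langle\nabla_yF(x^+,\bar y),s\rangle-\tfrac L2\|\xi-x^+\|^2-L\|s\|^2.$$

Together with (B.2), this yields

$$d(y^+)\ge\ell(y^+)+9L\|\xi-x^+\|^2-L\|\xi-x\|^2-L\gamma^2\|u^+-u\|^2.\tag{B.3}$$

Concavity of $F(x^+,\cdot)$ gives $\ell\ge S(x^+,\cdot)$. Therefore

$$\ell(y)\ge d(y)+\tfrac{17L}2\|x^+-x(y)\|^2,\qquad\ell(y^*)\ge p_\tau(z).$$

The point $u^+$ maximizes $\ell-L\gamma\|\cdot-u\|^2$ over $\mathcal Y$, and this function is $2L\gamma(1+2\gamma)$-strongly concave. Hence

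$$\ell(u^+)-L\gamma\|u^+-u\|^2\ge p_\tau(z)-L\gamma\|u-y^*\|^2+L\gamma(1+2\gamma)\|u^+-y^*\|^2.$$

Insert these bounds into (B.3), using $\ell(y^+)\ge(1-\gamma)\ell(y)+\gamma\ell(u^+)$ and

$$\|\xi-x\|^2\le3\|\xi-x^+\|^2+3\|x^+-x(y)\|^2+3\|x(y)-x\|^2.$$

Since $\gamma\le1/2$, we have $17(1-\gamma)/2\ge3$, so the terms in $\|x^+-x(y)\|^2$ can be dropped. We obtain

$$\mathcal E^+\le(1-\gamma)\big(p_\tau(z)-d(y)\big)+L\gamma^2\|u-y^*\|^2+3L\|x-x(y)\|^2\le(1-\gamma)\mathcal E.$$

The last inequality uses $(1-\gamma)(1+2\gamma)\ge1$ and $6(1-\gamma)\ge3$.

**Initialization.** We have $\frac r2\|x_0^*(x^0)-x^0\|^2\le\Delta$, and $x_0^*(x^0)=x_r(y',x^0)$ for some $y'\in\mathcal Y$. By (A.2), the point $\xi:=x(y^0)$ therefore satisfies $\|\xi-x^0\|\le2\rho$. Moreover,

$$p_\tau(z)-d(y^0)\le f(\xi)-F(\xi,y^0)\le\tfrac12LD^2+LD\|\xi-x^0\|.$$

So initially $\mathcal E\le27L\rho^2\le\rho^2$. After the stated number of iterations,

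$$\mathcal E\le\nu.\tag{B.4}$$

**Outputs.** By (B.1) and the Cauchy-Schwarz inequality,

$$r\|x-x^*\|\le r\Big(\frac1{6L}+\frac2{17L}\Big)^{1/2}\sqrt{\mathcal E}\le2\sqrt\nu.$$

For $x':=\operatorname{PL}(x,y,z)$, inequality (B.2) with $y$ in place of $\bar y$ gives

$$d(y)\le S(x',y)\le d(y)+L\|x-x(y)\|^2.$$

Hence $|S(x',y)-p_\tau(z)|\le\nu$. ■

## Appendix C. Proof of Proposition 3.3: Sufficient Decrease or Stall

By (3.2), a returned point satisfies $P(w)\le P(z_0)-2E$. Every evaluated point that is not returned satisfies $P(w)\ge P(z_0)-4E$. As long as the algorithm runs, we thus have

$$H_t:=P(z_t)-P(z_0)+4E+\|v_t\|^2\ge\|v_t\|^2.$$

We prove by induction that

$$H_t+5E\le9E(1+1/T)^t.\tag{C.1}$$

This holds at $t=0$, and for $t\le T$ it implies $H_t\le20E$.

Assume (C.1) at step $t$. Then $\tilde P(z_t)\le\tilde P(z_0)+16.5E$. Unless the far endpoint of the line search is returned,

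$$\chi_I\ge-20E(1+1/T)^{-I}\ge-E/T=\chi_0.$$

If $\chi_i\le\chi_{i'}$, at least one half of $[i,i']$ has the same property. So the bisection is well defined, and it uses $\mathcal O(\log T)$ evaluations.

The final inequality $\chi_i\le\chi_{i+1}$ rearranges to

$$\tilde P(w_t)-\tilde P(z_t)-E/T\le T\big(\tilde P(w_t+v_t/T)-\tilde P(w_t)\big).$$

Smoothness and (3.2) now give

$$\begin{aligned}P(w_t)-P(z_t)&\le\langle\nabla P(w_t),v_t\rangle+\frac{\|v_t\|^2}{2T}+\frac{4E}T\\&\le\langle g_t,v_t\rangle+\frac{\|v_t\|^2+4.5E}T.\end{aligned}\tag{C.2}$$

The other two updates satisfy

$$P(z_{t+1})\le P(w_t)-\tfrac14\|g_t\|^2+\frac E{T^2},\qquad\|v_{t+1}\|^2=\|v_t\|^2-\langle g_t,v_t\rangle+\tfrac14\|g_t\|^2.$$

Adding these to (C.2) yields $H_{t+1}\le H_t+(H_t+5E)/T$. This proves (C.1).

Consequently $\|v_t\|\le\sqrt{20E}$, and the completed steps satisfy

$$\Big\|\sum_{t=t_1}^{t_2}g_t\Big\|=2\|v_{t_1}-v_{t_2+1}\|\le18\sqrt E.$$

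The corresponding sums of exact gradients have norm at most $19\sqrt E$. Also $\|w_{t+1}-w_t\|\le10\Lambda\sqrt E$. By (C.2) and the lower bound on evaluated points, $|P(w_t)-P(z_0)|\le110E$. Since $w_0=z_0$, all claims about failure follow.

These bounds place every line search point, and every $z_t$ that is not returned, within $\mathcal O(T\Lambda\sqrt E)$ of $z_0$. To obtain the same for a returned $z_{t+1}$, we adopt the following convention in step 4: if $\|g_t\|>18\sqrt E$, shorten $g_t$ to length $18\sqrt E$. In that case the algorithm returns at once. Indeed, $P(w_t)\le P(z_0)+29E+\sqrt{20E}\,\|g_t\|$ by (C.2), with $g_t$ the original vector, while the shortened step decreases $P$ by at least $18\sqrt E\,\|g_t\|-171E$. The new value is below $P(z_0)-40E$. The convention therefore does not affect any step after which the algorithm continues. ■

## Appendix D. Proof of Proposition 3.4: Sard Theorem for Stalled Points

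Set $b:=\lfloor T^{1/m}\rfloor$, so that $2^{-m}T\le b^m\le T$. We regard $U$, $b$, $\eta$, $a$ and the ball $B$ as additional real parameters. The depth $m$ stays fixed.

### D.1. A Definable Certificate

Define set-valued maps $G_0^a,\dots,G_m^a$ by

$$G_0^a(z):=\{\nabla P_a(z)\}\cap\mathbb B(0,\sqrt U),$$

$$G_{i+1}^a(z):=\mathbb B\Big(0,\frac{\sqrt U}{b^{i+1}}\Big)\cap\operatorname{conv}\bigcup\Big\{G_i^a(w):\|w-z\|\le b^{i+1}\sqrt U,\ |P_a(w)-P_a(z)|\le2U\Big\}.$$

By Carathéodory's theorem, each convex combination needs only $n+1$ terms. These maps therefore form definable families that do not depend on $T$, except through the real parameter $b$.

**Lemma D.1** *If $z$ is $(U,T)$-stalled for $P_a$, then $G_m^a(z)\ne\emptyset$.*

**Proof** Let $(w_t)$ be a chain as in Definition 3.2. We claim that

$$b^{-i}\sum_{s=t}^{t+b^i-1}\nabla P_a(w_s)\in G_i^a(w_t)\qquad\text{whenever }t+b^i\le T.$$

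The required norm bound follows from the bound on partial sums. This settles $i=0$.

An average over $b^{i+1}$ consecutive indices is the mean of $b$ averages over $b^i$ indices. The starting points of these shorter blocks lie within $b^{i+1}\sqrt U$ of $w_t$, and their values lie within $2U$ of $P_a(w_t)$. The claim follows by induction. Now take $i=m$ and $t=0$. ■

### D.2. An Approximate Chain Rule

For a definable curve $\lambda\mapsto(a(\lambda),z(\lambda),g(\lambda))$, defined on a subset of $\mathbb R$, put

$$\mathcal D(z,g):=\frac d{d\lambda}\big[P_a(z)\big]-\langle g,z'\rangle-\langle z,a'\rangle.$$

This is defined at all but finitely many points of the domain.

**Lemma D.2** *Let $i\le m$. Over any definable family of curves with $g\in G_i^a(z)$,*

$$\int|\mathcal D(z,g)|\lesssim bU+b^i\sqrt U\int\|a'\|.$$

**Proof** For $i=0$, the ordinary chain rule gives $\mathcal D=0$.

Suppose the claim holds for $i$, and let $g\in G_{i+1}^a(z)$. By Fact A.1(a), there are definable families of weights $\alpha_k(\lambda)\ge0$ and curves $w_k(\lambda),g_k(\lambda)$, for $0\le k\le n$, such that

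$$\sum_k\alpha_k=1,\qquad g=\sum_k\alpha_kg_k,\qquad g_k\in G_i^a(w_k),$$

$$\|w_k-z\|\le b^{i+1}\sqrt U,\qquad|P_a(w_k)-P_a(z)|\le2U.$$

Outside a finite set, we have the identity

$$\mathcal D(z,g)=\sum_k\alpha_k\Big\{\mathcal D(w_k,g_k)+\big(P_a(z)-P_a(w_k)\big)'+\langle g_k,(w_k-z)'\rangle+\langle w_k-z,a'\rangle\Big\}.$$

No derivative of a weight occurs. We use $\alpha_k\le1$ and bound the integrals of the absolute values of the four terms.

- The first is covered by the induction hypothesis.
- The second is $\lesssim U$, by Fact A.1(c) applied to $P_a(z)-P_a(w_k)$.
- The third is $\lesssim(\sqrt U/b^i)(b^{i+1}\sqrt U)=bU$, by Fact A.1(c) applied to $w_k-z$.
- The fourth is at most $b^{i+1}\sqrt U\int\|a'\|$.

Summing over $k$ completes the induction. ■

The third term is the reason for the tree. Averaging the whole chain at once would give an error $TU$, whereas $m$ levels give $T^{1/m}U$.

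### D.3. The Measure of the Stalled Values

Let $\sigma:=\sqrt U/b^m$, so that every vector in $G_m^a(z)$ has norm at most $\sigma$. Set

$$Z_a:=\{z\in B:G_m^a(z)\ne\emptyset\},\qquad V_a:=P_a(Z_a).$$

By Lemma D.1, $V_a$ contains all stalled values. By Fact A.1(b), $Z_a$ is a union of $\lesssim1$ definable families of connected or empty sets. Their images are intervals. It remains to bound $\mathbb E|P_a(K_a)|$ for one such family $K_a$. All functions of $a$ below are definable, and hence measurable. Empty sets have diameter and width zero.

**A fixed tilt.** For $\lambda\in P_a(K_a)$, select definably $z(\lambda)\in K_a$ with $P_a(z(\lambda))=\lambda$, together with $g(\lambda)\in G_m^a(z(\lambda))$. Here $a'=0$, so $1=\mathcal D(z,g)+\langle g,z'\rangle$. Lemma D.2 and Fact A.1(c) give

$$|P_a(K_a)|\lesssim bU+\sigma\operatorname{diam}K_a\lesssim bU+\sigma R.\tag{D.1}$$

**A moving tilt.** Let $W_k(a)$ be the width of $K_a$ in coordinate $k$. Fix all coordinates of $a$ except $\lambda:=a_k\in[-\eta,\eta]$. Wherever $K_a\ne\emptyset$, select definably points $z^\pm(\lambda)\in K_a$ and vectors $g^\pm(\lambda)\in G_m^a(z^\pm)$ such that

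$$z_k^+-z_k^-\ge W_k(a)/2.$$

Put $\psi(\lambda):=P_a(z^+)-P_a(z^-)$. Since $P_a(K_a)$ is an interval, (D.1) gives $|\psi|\lesssim bU+\sigma R$. By Fact A.1(c), the same bound holds for $\int|\psi'|$.

Now $a'$ is the $k$-th unit vector, so

$$z_k^+-z_k^-=\psi'-\mathcal D(z^+,g^+)+\mathcal D(z^-,g^-)-\langle g^+,(z^+)'\rangle+\langle g^-,(z^-)'\rangle.$$

Integrate this identity, using Lemma D.2 and $\int\|(z^\pm)'\|\lesssim R$. We get

$$\int_{-\eta}^\eta W_k(a)\,da_k\lesssim bU+\sigma R+\eta b^m\sqrt U.$$

The density of $a$ is at most a dimensional constant times the uniform density on $[-\eta,\eta]^n$. Integrating over the other coordinates and summing over $k$ therefore gives

$$\mathbb E\operatorname{diam}K_a\lesssim\frac{bU+\sigma R}\eta+b^m\sqrt U.\tag{D.2}$$

**Conclusion.** If $\sigma\le\eta$, combine (D.1), (D.2) and $\sigma b^m\sqrt U=U$ to obtain

$$\mathbb E|P_a(K_a)|\lesssim bU+\sigma^2R/\eta.$$

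If $\sigma>\eta$, this follows directly from (D.1). Finally, $b\le T^{1/m}$ and $\sigma^2\le4^mU/T^2$. ■

## Appendix E. Proofs of Theorems 3.5 and 3.6

### E.1. Termination and Correctness of Algorithm 2

Since $\sum_{j<J}T_j^{-2}\le1/3$ and $r=1/2$, every objective $p_\tau+Q$ that occurs has a 1-Lipschitz gradient. Proposition 3.1 supplies (3.2).

**Lemma E.1** *If Descend$(j,Q,\bar z)$ returns $z$, then $(p+Q)(z)\le(p+Q)(\bar z)-E_j$.*

**Proof** We use downward induction on $j$. For $j=J$, Proposition 3.1 and (A.3) give $\|g-\nabla(p+Q)(\bar z)\|\le\eta$. If $\|g\|>4\eta$, the decrease is at least $\|g\|^2/2-\eta\|g\|\ge\eta^2=E_J$.

Let $j<J$. A successful run of Coast lowers $p_\tau+Q'$ by at least $2E$. By (A.3), it lowers $p+Q'$ by at least $E$. A recursive call that returns lowers $p+Q'$ by at least $E_{j+1}=qE$.

The new penalty $Q'-Q$ is nonnegative, and it is at most $E_j/2$ at $\bar z$. If all $2q^3$ rounds are completed, then $p+Q'$ has fallen by at least $2E_j$. If instead $\|z-\hat z\|>2R_j$, the penalty at $z$ exceeds $2E_j$. In both cases, $p+Q$ has fallen by at least $3E_j/2$. ■

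The recursion has finite depth and finite branching. The top call cannot return, because $E_0>\Delta\ge p(x^0)-\inf p$. So the algorithm halts at level $J$.

Let $\bar z_0,\dots,\bar z_J$ be the inputs of the calls active at that moment, and let $\hat z_0,\dots,\hat z_{J-1}$ be their random centers. Then

$$\|\bar z_{j+1}-\hat z_j\|\le2R_j,\qquad\|\bar z_{j+1}-\bar z_j\|\le3R_j.$$

Since $\sum_{i>j}R_i\le R_j/3$, we have $\|\bar z_J-\hat z_j\|\le3R_j$. Thus $\|\nabla Q(\bar z_J)\|\le3J\eta$. The halting test gives

$$r\|x-\bar z_J\|\le(3J+4)\eta,\qquad\|\nabla p(\bar z_J)\|\le(3J+5)\eta.$$

Hence $\|\nabla p(x)\|\le(6J+9)\eta\le\epsilon$, and $x$ is $\epsilon$-OS.

For game stationarity, use the notation of Appendix B with $z=\bar z_J$. By (B.4), $\|x-x(y)\|\le\eta/3$. Also $\tau D\le\sqrt L\,\eta=\eta/6$.

Let $s:=\hat y-y$. The projection inequality gives $\langle\nabla_yF(x,y),s\rangle\ge L\|s\|^2$. Expanding $S(x(\hat y),\cdot)$ around $y$, we find

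$$\frac{\eta^2}{64}\ge d(\hat y)-d(y)\ge\frac L2\|s\|^2-L\|x(\hat y)-x\|\,\|s\|-\tau D\|s\|.$$

By (A.2), $\|x(\hat y)-x\|\le\eta/3+\|s\|/17$. Solving the quadratic inequality gives $\|s\|\le15\eta$.

Since $\nabla_yF(x,y)-Ls\in\partial\iota_{\mathcal Y}(\hat y)$, the dual residual at $(x,\hat y)$ is at most $2L\|s\|\le\eta$. By (A.2), the primal residual satisfies

$$r\|x-x_r(\hat y,x)\|\le r\Big(\frac\eta3+\frac{18\|x-\bar z_J\|+\|s\|}{17}\Big)\le9J\eta.$$

So $(x,\hat y)$ is $\epsilon$-GS.

### E.2. Expected Complexity of Algorithm 2

**The number of calls.** Consider a call at level $j<J$, and condition on everything that precedes its random draw. Up to an additive constant, its objective $p_\tau+Q'$ equals $P_a$, where

$$P:=p_\tau+Q+\frac{\|\cdot-\bar z\|^2}{2T_j^2},\qquad a:=\frac{\bar z-\hat z}{T_j^2}.$$

The vector $a$ is uniform in $\mathbb B(0,\eta)$. The function $P$ belongs to one definable family determined by $\mathfrak F$. Its parameters are the problem, the normalizing factor, $y^0$, $\tau$ and the coefficients of a quadratic.

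Every point at which Coast fails during this call lies in $\mathbb B(\bar z,3R_j)$. It is $(U,T_j)$-stalled with

$$U=100\Lambda^2E\lesssim E_{j+1}\frac{\log^2q}q.$$

Apply Proposition 3.4 with $m=2J$. Since $T_j^{1/m}\le\sqrt q$ and $3R_j/(\eta T_j^2)=3$,

$$\mathbb E|V_a|\lesssim U\sqrt q\lesssim E_{j+1}.$$

Between two failures, a recursive call has returned. By Lemma E.1, the values of $p+Q'$ at any two failure points differ by at least $E_{j+1}$. By (A.3), their values of $P_a$ differ by at least $E_{j+1}/2$. All these values lie in $V_a$, which is a union of at most $C$ intervals. The number of recursive calls made directly by this call is therefore at most

$$C+2|V_a|/E_{j+1}.$$

This bound holds whatever the later random draws are, and its conditional expectation is $\lesssim1$.

Let $M_j$ be the total number of calls at level $j$. Summing over these calls and using the tower property gives $\mathbb EM_{j+1}\lesssim\mathbb EM_j$. Since $M_0=1$ and $J$ is fixed,

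$$\mathbb E\sum_{j=0}^JM_j\lesssim1.\tag{E.1}$$

**The cost of one call.** We have $q\lesssim N^{1/J}$, $T_0\lesssim N$ and $D+\sqrt\Delta\lesssim\eta N$. Every call and every run of Coast starts within $4R_0$ of $x^0$. By Proposition 3.3, every query to the envelope oracle thus has $\rho\lesssim\eta N^3$. Its tolerance is $\eta^2/(4q^3)$ or $\eta^2/64$. So the logarithm in Proposition 3.1 is $\lesssim\log(2N)$.

At level $j<J$,

$$\gamma^{-1}\lesssim1+\frac D{\sqrt E}=1+\frac{q^{3/2}D}{\eta T_j}.$$

Excluding its recursive calls, one call therefore takes

$$\lesssim q^3\cdot T_j\log(2N)\cdot\Big(1+\frac{q^{3/2}D}{\eta T_j}\Big)\log(2N)\lesssim q^{9/2}N\log^2(2N)\lesssim N^{1+5/J}$$

steps. A call at level $J$ takes $\lesssim N\log(2N)$ steps. These bounds are deterministic, so (E.1) proves Theorem 3.5. ■

### E.3. Proof of Theorem 3.6

Rescale so that $L_\varphi=1$. Set $\eta:=\epsilon/22$ and $T:=\lceil\sqrt{R/\eta}\rceil$. Enlarge $R$ to $\eta T^2$, which changes it by a factor of at most four. Draw $\hat z$ uniformly from $\mathbb B(x^0,R)$, and put

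$$P:=\tfrac12\Big(\varphi+\frac{\|\cdot-\hat z\|^2}{2T^2}\Big).$$

This function has a 1-Lipschitz gradient.

Start with $z=x^0$ and $E=R^2$, and run Coast$(P,z,E,T)$ repeatedly with exact evaluations. After a success, move to the returned point and double $E$. After a failure, output $z$ if $E\le\eta^2/4$, and otherwise halve $E$.

Every accepted point satisfies $P(z)\le P(x^0)$. Hence either $\varphi(z)\le\varphi(x^0)$ or $\|z-\hat z\|\le\|x^0-\hat z\|$. In both cases $z\in\mathbb B(x^0,2R)$. At termination, Proposition 3.3 gives

$$\|\nabla\varphi(z)\|\le2\cdot19\sqrt E+3R/T^2\le22\eta=\epsilon.$$

Smoothness gives $\varphi(x^0)-\min\varphi\le R^2/2$, so no success is possible at $E=R^2$. Thus $E$ takes $\mathcal O(\log T)$ values, and there are no more successes than failures.

Between two failures at the same $E$, there is a success at $E/2$, which lowers $P$ by at least $E$. Up to a constant, $P$ is a member of a definable family plus a tilt that is uniform in $\mathbb B(0,\eta/2)$. By Proposition 3.4, the expected number of failures at each $E$ is therefore $\lesssim T^{1/m}\log^2T$.

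Each run costs $\mathcal O(T\log T)$ evaluations. The expected total is $\lesssim T^{1+1/m}\log^4T$ for every fixed $m$. Taking $m\ge1/\delta$ proves the theorem. ■
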